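# A Short Proof of the Multi-Index Hashing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norouzi, Punjani and Fleet showed that hash tables built on disjoint substrings of binary codes support exact search in Hamming space, with linear storage and, for uniformly distributed codes, sub-linear expected query cost. We give a short, self-contained proof with the same search radii and the same constants. Each code is assigned to the first substring in which it is closest to the query. A one-sentence count then shows that fixed-radius search and $k$-nearest neighbor search are exact, and that neither has to remember which candidates it has seen.

## 1 Introduction

Large collections of images and features are often stored as short binary codes, and searched for the codes nearest to a query. A single hash table does this poorly, because a Hamming ball of moderate radius can contain more addresses than the collection has items. The multi-index hashing algorithm of Norouzi, Punjani and Fleet [1] cuts the codes into substrings and searches a much smaller ball for each one.

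The algorithm is usually justified by fixing a radius for each substring and arguing, by contradiction, that no neighbor escapes all the balls. This paper instead names the bucket in which each code is first found. The radii can be read off from that bucket, and no pigeonhole lemma is needed.

### 1.1 Background: Problem and Related Work

The dataset consists of $n\ge 2$ binary codes of $q$ bits. Write $|\mathbf x|$ for the number of ones in $\mathbf x$, and $\oplus$ for exclusive or. A code $\mathbf h$ is an *$r$-neighbor* of the query $\mathbf g$ if $|\mathbf h\oplus\mathbf g|\le r$. We want either all $r$-neighbors or, for $1\le k\le n$, the $k$ nearest neighbors ($k$NN), with ties broken arbitrarily.

As in [1], the *cost* of a query is the number of buckets opened (*lookups*) plus the number of codes tested (*candidates*). Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, with $H(0)=0$. The following statement collects the guarantees of Sections 2–4 of [1].

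**Theorem** (Norouzi, Punjani and Fleet). *Multi-index hashing with $m$ substrings of $s=q/m$ bits has these properties.*

*(i) Its $r$-neighbor and $k$NN searches are exact for every dataset and query.*

*(ii) For $r\le q/2$, an $r$-neighbor search makes at most $(q/s)\,2^{H(r/q)s}$ lookups. If the codes are uniformly distributed, its expected cost for any fixed query satisfies*

$$
cost(s)\;\le\;\Big(1+\frac{n}{2^s}\Big)\,\frac qs\;2^{H(r/q)\,s}. \tag{1}
$$

*In particular, when $s=\log_2 n$,*

$$
cost(s)\;\le\;2\,\frac{q}{\log_2 n}\;n^{H(r/q)}. \tag{2}
$$

*(iii) It uses $O(nq+mn\log_2 n)$ bits, which is $O(nq+n\log_2 n)$ when $m\le\lceil q/\log_2 n\rceil$.*

The algorithm descends from that of Greene, Parnas and Yao [2]. In [1], exactness is proved by a pigeonhole argument, followed by a case split, a second use of that argument, and a calculation with floors. Repeated candidates are removed with an array of $n$ marks, and constant-time array initialization is invoked to keep this step sub-linear.

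The simplest earlier proof of exactness that we know uses the general pigeonhole principle of Qin *et al.* [3] (see also [4, Theorem 5]). One shows by contradiction that any integer radii summing to $r-m+1$ suffice, and then checks that the radii of [1] have this sum. This shows that some table contains the neighbor within its radius. It does not say which table, so repeats still need separate treatment.

Our argument has several antecedents. The order in which we open buckets is that of Algorithm 3 in [1], and Lai and Pan [5, Proposition 1] state the guarantee in this incremental form. The Brouwer–Zimmermann algorithm for the minimum distance of a linear code uses a similar schedule (see [6]). Reporting a match only from a canonical choice of blocks is a device used by Uno [7] for blocks that agree exactly. The coin-tossing argument in Section 3 is the textbook bound on the volume of a Hamming ball [8].

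The earlier proofs are already short, and our simplification lies in part (i). One direct inequality replaces the pigeonhole lemma, the allocation of radii, and the bookkeeping for repeats. We have not seen the algorithm proved this way, although the observation is elementary enough to be folklore. Parts (ii) and (iii) use standard counting, which we give in full.

Section 2 proves exactness for $r$-neighbors, Section 3 bounds cost and storage, and Section 4 treats $k$NN search.

## 2 Multi-Index Hashing

Cut each code $\mathbf h$ into disjoint $s$-bit substrings $\mathbf h^{(0)},\dots,\mathbf h^{(m-1)}$, numbered from zero. Table $j$ stores the identifier of $\mathbf h$ at address $\mathbf h^{(j)}$.

Given the query $\mathbf g$, let $(j,\mathbf x)$ denote the bucket of table $j$ at address $\mathbf g^{(j)}\oplus\mathbf x$. A code with difference $\mathbf e=\mathbf h\oplus\mathbf g$ then lies in the $m$ buckets $(j,\mathbf e^{(j)})$.

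### 2.1 Home Buckets and Search Radii

The *home* of $\mathbf h$ is the bucket $(j,\mathbf e^{(j)})$ for the first $j$ that minimizes $|\mathbf e^{(j)}|$. The *rank* of a bucket $(j,\mathbf x)$ is $m|\mathbf x|+j$.

*Proposition 1:* The rank of a code's home is at most the code's distance from the query:

$$
m\,|\mathbf e^{(j)}|+j\;\le\;|\mathbf e|. \tag{3}
$$

*Proof.* All $m$ substrings of $\mathbf e$ have at least $|\mathbf e^{(j)}|$ ones, and each of the $j$ substrings before $\mathbf e^{(j)}$ has at least one more. ∎

For example, if the substring distances are $(3,4,2,2)$, the home is in table $2$. Its rank is $4\cdot2+2=10$, and the distance is $11$.

To find all $r$-neighbors, it therefore suffices to open the buckets of rank at most $r$. These are exactly the buckets opened in [1]. Indeed, if $r=mr'+a$ with $0\le a<m$, the condition $m|\mathbf x|+j\le r$ reads $|\mathbf x|\le r'$ in the first $a+1$ tables, and $|\mathbf x|\le r'-1$ in the others.

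### 2.2 Multi-Index Hashing for $r$-neighbor Search

We open buckets in order of rank and keep a code only when we meet it at home.

> **Algorithm 1.** Search with query $\mathbf g$.
>
> Start with empty lists $N_0,\dots,N_q$. In round $t=0,1,2,\dots$:
>
> 1. Open each bucket of rank $t$.
> 2. For each code in the bucket, compute its $m$ substring distances from $\mathbf g$, and their sum $d$.
> 3. If this bucket is the code's home, append the code to $N_d$.

The first minimum and the sum are found in the same pass over the code, so steps 2 and 3 form one candidate test.

Each code has one home, and by (3) a code at distance $d$ has its home opened by round $d$. Hence:

$$
\text{after round } t,\text{ the lists } N_0,\dots,N_t \text{ hold exactly the } t\text{-neighbors, each once.} \tag{4}
$$

Stopping after round $r$ and returning $N_0,\dots,N_r$ proves (i) for $r$-neighbor search. A code's home is also its bucket of least rank. Step 3 therefore keeps the first occurrence of each code, just as the array of marks in [1] does.

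## 3 Performance Analysis

It remains to count the opened buckets. When $m=1$, the lookup bound in (ii) is itself the entropy bound for a Hamming ball, so every proof of the theorem must prove or cite that bound. We apply its usual proof directly to the buckets.

*Proposition 2:* If $p=r/q\le 1/2$, each table has at most $2^{H(p)s}$ buckets of rank at most $r$.

*Proof.* Such a bucket $(j,\mathbf x)$ has $|\mathbf x|\le r/m=ps$. Draw $s$ independent bits, each equal to one with probability $p$. Since $p\le 1-p$, the probability of drawing $\mathbf x$ is

$$
p^{|\mathbf x|}(1-p)^{s-|\mathbf x|}\;\ge\;p^{ps}(1-p)^{s-ps}\;=\;2^{-H(p)s},
$$

where $0^0=1$. At most $2^{H(p)s}$ outcomes can be this likely. ∎

### 3.1 Run-Time Complexity

There are $q/s$ tables, so Proposition 2 gives the lookup bound. The set of opened buckets does not depend on the dataset. For uniformly distributed codes, each costs one lookup and, in expectation, $n/2^s$ candidate tests. This proves (1), and putting $2^s=n$ gives (2). Part (ii) is proved.

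The substring length need not equal $\log_2 n$ exactly. If $|s-\log_2n|\le c$ for a constant $c$, then (1) is at most

$$
2^{c+1}\,\frac qs\,n^{H(r/q)}\;=\;O\!\left(\frac{q\,n^{H(r/q)}}{\log_2 n}\right).
$$

The exponent of $n$ is below one whenever $r<q/2$.

Nor is it essential that $m$ divide $q$. Put $s=\lceil q/m\rceil$ and use substrings of $s$ or $s-1$ bits. Proposition 1 does not involve the lengths. In Proposition 2 we still have $|\mathbf x|\le r/m\le ps$, and we pad the shorter strings with a zero. A bucket now holds at most $2n/2^s$ codes in expectation, so the expected cost is at most $(1+2n/2^s)\,m\,2^{H(r/q)s}$.

### 3.2 Storage Complexity

The codes occupy $nq$ bits. Each hash table keeps only its non-empty buckets. It thus holds at most $n$ keys of $s$ bits, together with $O(n)$ identifiers and pointers of $O(\log_2 n)$ bits each. The total over the $m$ tables is $O(nq+mn\log_2n)$.

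If $m\le\lceil q/\log_2n\rceil$, then $m\log_2n\le q+\log_2n$. This proves (iii).

## 4 $k$-Nearest Neighbor Search

Run Algorithm 1 until the end of the first round $t$ for which $N_0,\dots,N_t$ together hold at least $k$ codes, and return the first $k$ in order of distance.

By (4), this $t$ is the distance to the $k$th nearest neighbor, and every code outside these lists is farther than $t$ from the query. The answer is therefore exact, and its cost is that of a $t$-neighbor search. This completes (i) and the proof of the theorem. ∎

## 5 Conclusion

The guarantees of multi-index hashing follow from the rule that opens bucket $(j,\mathbf x)$ when $m|\mathbf x|+j\le r$. Every $r$-neighbor satisfies the rule at its first closest substring, which gives exactness and a unique place to report it. Every opened bucket has at most a fraction $r/q$ of its address bits flipped, which gives the cost bound. The distribution of the codes enters only through the expected size of an opened bucket, so that is the one step an analysis of non-uniform codes would have to replace.
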